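\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\operatorname{\mathbf{var}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\br}{\bar r}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{The odd-occupancy process in infinite urn models of index zero:
a log-correlated limit and the law of the maximum under a de Haan
condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balls are thrown independently into urns $1,2,\dots$ with
probabilities $p_1,p_2,\dots$ A joint functional central limit theorem
for the occupancy, odd-occupancy and missing mass processes is known
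when the counting function of $(p_i)$ is regularly varying of index
$\theta\in(0,1]$. We treat $\theta=0$, assuming that the counting
function is in de Haan's class with a non-decreasing unbounded
auxiliary function. The three processes still converge jointly, but the
odd-occupancy process converges only as a generalised function, to a
log-correlated Gaussian field. Our main result takes the place of
convergence in the uniform metric. After a deterministic shift, the
largest upward and downward deviations of the odd-occupancy process,
measured against any continuous boundaries, converge to Gumbel
variables randomly shifted by critical Gaussian multiplicative chaos.
The limit law is the same for all $(p_i)$ in the class.
\end{abstract}

\section{Introduction}

Balls are thrown one after another, independently, into urns labelled
$1,2,\dots$ Each ball lands in urn $i$ with probability $p_i$, where
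$p_1\ge p_2\ge\dots>0$ and $\sum_ip_i=1$. This is the infinite urn
model of Karlin~\cite{Karlin}; see \cite{GHP} for a survey. Let
$J_i(n)$ be the content of urn $i$ after $n$ throws. We consider the
number of occupied urns, the number of urns with an odd content, and
the scaled missing mass:
\[
R_n=\sum_i\one_{J_i(n)>0},\qquad
U_n=\sum_i\one_{J_i(n)\text{ is odd}},\qquad
M_n=n\sum_ip_i\one_{J_i(n)=0}.
\]
The variable $U_n$ is also the distance from the origin of a random
walk on the infinite hypercube. The behaviour of these quantities is
governed by the counting function $\alpha(x)=\#\{i:p_i\ge1/x\}$, which
is usually assumed to be regularly varying of some index
$\theta\in[0,1]$.

In the Poissonised model, urn $i$ receives balls according to a Poisson
process $\Pi_i$ of intensity $p_i$, independently of the other urns. We
write $R(s)$, $U(s)$ and $M(s)=s\sum_ip_i\one_{\Pi_i(s)=0}$ for the
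corresponding quantities at time $s$.

Central limit theorems at a single time go back to \cite{Karlin}; see
also \cite{Dutko,BG}. Functional ones were obtained by Chebunin and
Kovalevskii~\cite{CK} and by Durieu and Wang~\cite{DW}. Chebunin and
Zuyev~\cite{CZ} proved that for $\theta\in(0,1]$ the three processes
converge jointly, in the uniform metric, to a continuous Gaussian
process. They left $\theta=0$ open and warned that relative compactness
may fail there even if the variances diverge. For $\theta=0$, Iksanov,
Kabluchko and Kotelnikova~\cite{IKK} have since proved a functional
limit theorem for $R_n$ under a de Haan condition, and laws of the
iterated logarithm were found in \cite{BIK}. We know of no functional
limit theorem for $U_n$ in this case. The difficulty is that an urn
stops contributing to the fluctuations of $R_n$ and $M_n$ once it is
occupied, whereas it contributes to those of $U_n$ forever.

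We determine what replaces the theorem of \cite{CZ} at $\theta=0$.
Throughout, we assume that for all $\lambda>0$
\begin{equation}\label{Pi}
\lim_{x\to\infty}\frac{\alpha(\lambda x)-\alpha(x)}{\ell(x)}=\log\lambda,
\quad\text{where $\ell$ is non-decreasing and unbounded.}
\end{equation}
Then $\alpha$ and $\ell$ are slowly varying \cite[Ch.~3]{BGT}. Examples
are $p_i\propto\exp(-i^{\beta})$ with $0<\beta<1$, and
$p_i\propto\exp(-(\log i)^\beta)$ with $\beta>1$. For $t\ge0$ put
\[
U_n(t)=\frac{U_{[nt]}-\E U_{[nt]}}{\sqrt{\ell(n)}},
\]
and define $R_n(t)$ and $M_n(t)$ in the same way.

To describe the limit, let $\Pi$ be a Poisson process of unit intensity
on a probability space $(\Omega_0,P_0)$. Let $N$ be a Gaussian white
noise on $(0,\infty)\times\Omega_0$ with control measure
$x^{-1}dx\,dP_0$. Writing $\xi^\circ$ for a variable $\xi$ minus its
mean, set
\begin{gather*}
\rho(t)=\int\one_{\Pi(xt)>0}^\circ\,dN,\qquad
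\mu(t)=\int xt\,\one_{\Pi(xt)=0}^\circ\,dN,\\
\upsilon_r(t)=\int_{2x<e^r}\one_{\Pi(xt)\text{ is odd}}^\circ\,dN .
\end{gather*}
As $r\to\infty$, the integrals
$\langle\upsilon_r,\phi\rangle=\int\upsilon_r\phi\,dt$ against test
functions converge in $L^2$ and define a generalised Gaussian process
$\upsilon$. Direct integration gives the covariances
\begin{align*}
c_{\rho\rho}(s,t)&=\log\frac{s+t}{s\vee t},&
c_{\rho\mu}(s,t)&=\frac t{s+t}-\frac t{s\vee t},\\
c_{\mu\mu}(s,t)&=\frac{s\wedge t}{s\vee t}-\frac{st}{(s+t)^2},&
c_{\rho\upsilon}(s,t)&=\frac12\log\frac{s+2t}{s+2(t-s)_+},\\
c_{\upsilon\upsilon}(s,t)&=\frac14\log\frac{s+t}{|s-t|},&
c_{\mu\upsilon}(s,t)&=\frac{s/2}{s+2t}-\frac{s/2}{s+2(t-s)_+}.
\end{align*}
Thus $\upsilon$ is log-correlated. Put $\gamma=2\sqrt2$. The
\emph{critical multiplicative chaos} measures of $\pm\upsilon$ are
\begin{equation}\label{Zpm}
Z_\pm(dt)=\lim_{r\to\infty}\big(\sqrt2\,r\mp2\upsilon_r(t)\big)
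e^{\pm\gamma\upsilon_r(t)-r}\,dt .
\end{equation}
We shall show that these limits exist in probability in the vague
topology on $(0,\infty)$, that they have no fixed atoms, and that
$0<Z_\pm(I)<\infty$ a.s.\ for every non-degenerate bounded interval
$I\subset(0,\infty)$.

\begin{Th}\label{Th1}
Assume \eqref{Pi}.
\begin{itemize}
\item[(i)] Let $0<\delta<T$, and let $\phi_1,\dots,\phi_k$ be Lipschitz
functions on $\R$ supported in $[\delta,T]$. Then
\[
\big(R_n(\cdot),M_n(\cdot),(\langle U_n(\cdot),\phi_j\rangle)_{j\le k}\big)
\Rightarrow\big(\rho,\mu,(\langle\upsilon,\phi_j\rangle)_{j\le k}\big),
\]
the first two components in the uniform metric on $D[\delta,T]$.
\item[(ii)] There are constants $b_n$ such that for every $T>0$ and all
continuous $g_\pm:[0,T]\to\R$,
\[
\sup_{0\le t\le T}\big(\pm U_n(t)-g_\pm(t)\big)-b_n\Rightarrow
\frac1\gamma\Big(G_\pm+\log\int_0^Te^{-\gamma g_\pm}\,dZ_\pm\Big),
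\]
jointly for both signs and jointly with (i). Here $G_+$ and $G_-$ are
standard Gumbel variables, independent of each other and of $N$.
\item[(iii)] These constants satisfy
$b_n\sqrt{\ell(n)}\sim\int_1^n\sqrt{\ell(x)/2}\;x^{-1}dx$.
\end{itemize}
\end{Th}

\begin{Cor}\label{Cor}
Assume \eqref{Pi}, and let $D_n=\max_{m\le n}|U_m-\E U_m|$. For every
real $x$,
\[
\P\big(D_n\le(b_n+x)\sqrt{\ell(n)}\big)\to
\E\exp\big\{-e^{-\gamma x}\big(Z_+(0,1]+Z_-(0,1]\big)\big\}.
\]
Also $D_n/\sqrt{\alpha(n)}\to\infty$ in probability. If $m_n$ is the
first $m\le n$ which maximises $U_m-\E U_m$, then
$\P(m_n\le tn)\to\E\big(Z_+(0,t]/Z_+(0,1]\big)$ for $0<t<1$.
\end{Cor}

So with the normalisation $\sqrt{\alpha(n)}$ of \cite{CZ}, relative
compactness fails for every model satisfying \eqref{Pi}. The uniform
norm nevertheless has a limit law, and this law does not depend on
$(p_i)$.

Part (i) is elementary, and its first component is due to
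\cite{IKK} (see Remark~1.4 there). The main result is (ii). Randomly
shifted Gumbel laws are known for branching Brownian motion
\cite{Bramson,LS}, branching random walks \cite{Aidekon},
log-correlated Gaussian fields \cite{Madaule,DRZ} and the circular
$\beta$-ensemble \cite{PZ}. Critical chaos was constructed in
\cite{DRSV}. The closest work is that of Maillard and
Zeitouni~\cite{MZ}. They prove convergence in law, with an implicit
centring, for branching Brownian motion whose variance follows a
smooth, strictly decreasing, positive profile; see also \cite{Mallein}.
These results do not apply here. Our process is not Gaussian and has no
branching property. Its variance per logarithmic scale is proportional
to $\ell$, which need have neither smoothness nor a macroscopic
profile, and on the finest scales only a few urns are involved.

We therefore do not compute the probability of an exceedance by first
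and second moments. We centre at a median and show that exceedance
rates on successive scales satisfy a linear recursion, up to summable
errors. A coupling of two random walks, in the spirit of Karlin and
McGregor~\cite{KM}, shows that the finest scales cannot make the tail
too heavy. The recursion then forces the tail to have the shape
$ye^{-\sqrt2y}$. Working around a median through a recursion is an idea
of \cite{BZ}, and the final conditioning on the coarse scales follows
\cite{LS,MZ}. The only result on log-correlated fields that we use is a
Gaussian tail bound of Acosta~\cite{Acosta}.

The method identifies $b_n$ explicitly only to leading order. We make
no claim when \eqref{Pi} fails, for instance for geometric $(p_i)$.

\section{Proof of Theorem~\ref{Th1}}

We begin with some notation and two lemmas. The letters $C$ and $c$
denote positive constants which may change from line to line. They
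depend only on $(p_i)$, $\ell$ and the fixed time interval, unless
further arguments are shown. ``Large $r$'' means larger than such a
constant. Until Step~8 we work in the Poissonised model and let $n$ be
real. We may assume that $\ell(x)\ge1$ for all $x>0$, and we abbreviate
$\ell=\ell(n)$.

Time is measured in units of $n$, so that urn $i$ receives balls at
rate $q_i=np_i$. Split the urns into \emph{layers}
\[
I_j=\{i:\ e^{j-1}\le2q_i<e^j\},\qquad j\in\mathbb Z.
\]
By \eqref{Pi}, $|I_j|\sim\ell(ne^{-j})$ as $ne^{-j}\to\infty$. By
\eqref{Pi} and Potter's bounds,
\begin{equation}\label{layers}
|I_j|\le C\ell(ne^{-j}),\qquad \ell(e^kx)\le Ce^{k/2}\ell(x)
\qquad(j\in\mathbb Z,\ k\ge0,\ x>0).
\end{equation}
Hence, for piecewise continuous $\psi$ with $|\psi(x)|\le C\min(x,1/x)$,
\begin{equation}\label{sum}
\ell^{-1}\sum_i\psi(q_i)\to\int_0^\infty\psi(x)\,x^{-1}dx .
\end{equation}
For $j\ge0$ put
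\[
s_j=\big(\ell(ne^{-j})/\ell\big)^{1/2},\qquad S_j=s_1+\dots+s_j .
\]
Since $\ell(\cdot)$ is monotone, $1=s_0\ge s_1\ge\dots$, and so
$S_j\ge js_j$. For fixed $j$ we have $S_j\to j$ as $n\to\infty$.

Attach two signs $\eta_i(t)$ and $\sigma_i(t)$ to urn $i$, with
$\eta_i(0)=-1$ and $\sigma_i(0)$ uniform. At rate $2q_i$ both are
replaced by the same fresh uniform sign. The sign changes of $\eta_i$
form a Poisson process of rate $q_i$, and we take them to be the balls.
Thus $\eta_i=1$ exactly when the content of the urn is odd. The process
$\sigma_i$ is stationary, and we call it a \emph{spin} of rate $q_i$.
Let $\chi_i(t)$ be the indicator that $\sigma_i(0)=1$ and no
replacement has occurred by time $t$. Then
$\eta_i^\circ=\sigma_i-2\chi_i^\circ$. Put
\[
Y_j=\ell^{-1/2}\sum_{i\in I_j}\sigma_i,\qquad
W_r=\sum_{j=1}^rY_j,\qquad F_r=\sum_{j>r}Y_j,\qquad h_r=r^{-20}e^{-r}.
\]

\begin{Lem}\label{spins}
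Let $G$ be a sum of at most $m$ independent spins, and let $a,h>0$.
\begin{itemize}
\item[(a)] Let all rates be at least $q/2$. If events $A$ and $B$ are
determined by the spins on two time intervals at distance $d$, then
\[
|\P(A\cap B)-\P(A)\P(B)|\le e^{-qd}\sqrt{\P(A)\P(B)} .
\]
\item[(b)] For every real $z$, the function
$h^{-1}\P(\max_{[0,h]}G\ge z)$ is non-increasing in $h$.
\item[(c)] If all rates are at most $q$, then
$\P(\max_{[0,h]}G\ge a)\le C(1+hq)e^{-a^2/(3m)}$.
\item[(d)] If all rates are at most $q$ and $hq\le1$, then
\[
\P\big(\max_{[0,h]}G-G(0)\ge a\big)\le C\exp\{-ca^2/(mhq+a)\}.
\]
\end{itemize}
\end{Lem}

\begin{proof}
(a) The spins form a reversible Markov chain with spectral gap at least
$q$.

(b) By stationarity, the increment of $\P(\max_{[0,h]}G\ge z)$ between
$h$ and $h+h'$ is the probability that $G\ge z$ somewhere in $(0,h']$
and nowhere in $[-h,0]$. It is non-increasing in $h$. So this
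probability is a non-negative concave function of $h$.

(c) We may assume that there are exactly $m$ spins and that
$\lambda=a/m\le1$. The generator maps $f=e^{\lambda G}$ to
$\mathcal Lf=f\sum q_i(e^{-2\lambda\sigma_i}-1)$. Under the stationary
law tilted by $f$, the variables $e^{-2\lambda\sigma_i}-1$ are
independent and centred, with variance $4\sinh^2\lambda$. Hence
$\E|\mathcal Lf|\le3\lambda q\sqrt m\,\E f$. Dynkin's formula, stopped
when $G$ reaches $a$, bounds the probability by
\[
e^{-\lambda a}(\E f+h\,\E|\mathcal Lf|)\le(1+3hqa/\sqrt m)\,e^{-a^2/(2m)} .
\]

(d) The process $G(t)-G(0)+2\int_0^t\sum q_i\sigma_i$ is a martingale
with jumps of size $2$ and bracket at most $4mqt$, so Bernstein's
inequality \cite[App.~B]{SW} applies to it. By the inequalities of
Jensen and Hoeffding, $\int_0^h|\sum q_i\sigma_i|$ has a Gaussian tail
with variance parameter $mh^2q^2\le mhq$.
\end{proof}

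We may suppose that $\Omega_0$ carries the processes
$\sigma,\eta,\chi$ of an urn of rate $1$ whose balls form $\Pi$, with
$\sigma$ extended to negative times by stationarity. For $r\ge0$ put
\[
X_r(t)=\int_{1\le2x<e^r}\sigma(xt)\,dN,\qquad
\Delta_r=\sqrt2\,r-X_r,\qquad \cE_r=e^{\sqrt2X_r-r}.
\]
The field $X_r(t)$ has independent increments in $r$, and
\[
\E X_r(s)X_r(t)=\int_0^r\exp(-e^u|t-s|)\,du.
\]
We take a jointly continuous version. The next lemma is proved in the
Appendix.

\begin{Lem}\label{gauss}
Let $I$ be a compact interval, and let $r\to\infty$.
\begin{itemize}
\item[(a)] The largest oscillation of $X_r$ on a subinterval of $I$ of
length $h_r$ tends to $0$ in probability.
\item[(b)] There is a constant $K_0$ such that, with probability
tending to one, $[0,1]$ contains $[r^{60}]$ closed intervals of length
$h_r$, at mutual distances at least $r^{-63}$, on which
$X_r>\sqrt2\,r-K_0\log r$.
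\item[(c)] The measures $\Delta_r\cE_r\,dt$ converge vaguely in
probability to a stationary non-negative random measure $Z$. Moreover,
$\int_I|\Delta_r|\cE_r\,dt$ is bounded in probability,
$\log r\int_I\cE_r\,dt\to0$ in probability, and
$\P(\min_I\Delta_r\ge-C\log r)\to1$.
\item[(d)] Either $Z=0$ a.s., or $Z$ a.s.\ charges every
non-degenerate interval.
\end{itemize}
\end{Lem}

Being stationary, $Z$ has no fixed atoms. Let $Z'$ be the measure
constructed in the same way from $-X_r$. The proof of the theorem takes
eight steps.

\paragraph{Step 1: Convergence of the slow layers.}
Let $\xi_i$ be one of $\sigma_i$, $\eta_i$, $\chi_i$, or the indicator
that urn $i$ is empty. In each case $\xi_i^2$ is non-increasing in
time. For a suitable $\lambda_i\in\{q_i,2q_i\}$, the process
$\xi_i(t)+\lambda_i\int_0^t\xi_i$ is a martingale whose bracket has
density at most $4q_i\xi_i^2$. For $G=\ell^{-1/2}\sum a_i\xi_i^\circ$,
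the inequalities of Doob and Cauchy--Schwarz give
\begin{equation}\label{max}
\E\sup_{[t_0,t_1]}G^2\le\frac C\ell\sum_ia_i^2
\Big(\var\xi_i(t_0)+(q_it_1+q_i^2t_1^2)\,\E\xi_i(t_0)^2\Big).
\end{equation}
Write
\begin{gather*}
\Xi_n(t)=2\ell^{-1/2}\big(U(nt)-\E U(nt)\big)=F_0(t)+V_n(t),\\
V_n=\ell^{-1/2}\Big(\sum_{2q_i<1}\eta_i^\circ-2\sum_{2q_i\ge1}\chi_i^\circ\Big),
\end{gather*}
and let $V_{n,r}$ be the contribution of the layers $j\le r$ to $V_n$.

Fix $r$. Consider $W_r$ on $[0,T]$. On $[\delta,T]$ consider $V_{n,r}$
and the contributions of the layers $j\le r$ to
$\ell^{-1/2}R(nt)^\circ$ and $\ell^{-1/2}M(nt)^\circ/t$. These are sums
of processes of the form $G$ with bounded $a_i$. Their covariances
converge by \eqref{sum}, and their summands are $O(\ell^{-1/2})$. So
their finite-dimensional distributions converge jointly to those of the
corresponding integrals against $N$. The martingale parts have jumps
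$O(\ell^{-1/2})$ and uniformly Lipschitz brackets, and the drifts have
densities bounded in $L^2$. Hence the processes are $C$-tight
\cite[Th.~VI.4.13]{JS}. In particular,
\[
(W_r,V_{n,r})\Rightarrow(X_r,V^{(r)}),\qquad V^{(r)}=2\upsilon_r-X_r,
\]
in the uniform metric.

By \eqref{max} and \eqref{layers}, the contributions of the layers
$j>r$ to $V_n$, $\ell^{-1/2}R(nt)^\circ$ and $\ell^{-1/2}M(nt)^\circ$
have suprema over $[\delta,T]$ which tend to $0$ in $L^2$ as
$r\to\infty$, uniformly in $n$. Also
$\var\langle F_r,\phi\rangle\le C(\phi)e^{-r}$. This proves the
Poissonised version of (i).

The same bounds show that $V^{(r)}$ converges in probability to a
continuous process $V$, locally uniformly on $(0,\infty)$. By
Lemma~\ref{gauss}(c), the limits \eqref{Zpm} therefore exist, and
\begin{equation}\label{ZV}
Z_+=e^{\sqrt2V}Z,\qquad Z_-=e^{-\sqrt2V}Z'.
\end{equation}

\paragraph{Step 2: A priori bounds.}
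Let $x_n$ be a median of $\max_{[0,1]}F_0$, and put
\[
u_j(z)=\P\big(\max_{[0,e^{-j}]}F_j\ge z\big).
\]
We claim that for each large integer $L$ there is $\tau(L)$ such that,
whenever $j\ge0$ and $ne^{-j}\ge\tau(L)$,
\begin{equation}\label{growth}
u_j\big(z+(\sqrt2L-K_0\log L)s_j\big)\ge\min\{L^{35}u_{j+L}(z),\,3/4\}
\quad\text{for all }z.
\end{equation}

Replacing $n$ by $ne^{-j}$, we may take $j=0$. By Step~1, for large $n$
the process $W_L$ has the property in Lemma~\ref{gauss}(b) with
probability at least $0.9$. Condition on such a $W_L$, and let $\nu$ be
the number of the $L^{60}$ intervals on which $F_L$ reaches $z$.
Lemma~\ref{spins}(b) gives $\E\nu\ge L^{40}u_L(z)$, and
Lemma~\ref{spins}(a) gives $\var\nu\le2\E\nu$. So
$\P(\nu>0)\ge\E\nu/(2+\E\nu)$, which yields \eqref{growth}.

Since $u_0(z)\le1/2$ for $z>x_n$, we obtain two consequences. First,
for each large $r$ and all $n\ge\tau(r)$,
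\begin{equation}\label{A1}
u_r(x_n-\sqrt2\,r+K_0\log r+1)\le r^{-35}.
\end{equation}
Second, for $v\in(0,\sqrt2)$ there are $c(v)>0$ and $j_0(v)$ such that,
for any sufficiently large $T_0$ (depending on $v$) and
$J=\max\{j:ne^{-j}\ge T_0\}$,
\begin{equation}\label{A2}
u_j(x_n-vS_j)\le e^{-c(v)j}\quad\text{and}\quad x_n>vS_j,
\qquad j_0(v)\le j\le J .
\end{equation}
Indeed, take $v'\in(v,\sqrt2)$, and take $j_0$ so large that
$\sqrt2L-K_0\log L\ge v'L$ for $L\ge j_0$. Write $j$ as a sum of
$m\ge j/(2j_0)$ integers from $[j_0,2j_0)$ and iterate \eqref{growth}.
As $(s_i)$ is non-increasing,
\[
u_0(z+v'S_j)\ge\min\{2^mu_j(z),3/4\}.
\]
Hence $u_j(x_n-vS_j)\le2^{-m-1}$. The second inequality in \eqref{A2}
follows because $u_j(0)\ge1/2$ by symmetry. In particular,
$x_n\to\infty$.

\paragraph{Step 3: A linear recursion.}
We first bound the probability of two nearby exceedances. Let $r$ be
large, let $I$ be an interval of length at most $h_r$, and let
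$B=\{\max_IF_r\ge z\}$ or $B=\{\max_I(-F_r)\ge z\}$. Let $A$ be
determined by the spins of $F_r$ on an interval at distance at least
$r^{-2}h_r$ from $I$. Then for every $D>0$,
\begin{equation}\label{pair}
\begin{gathered}
\P(A\cap B)\le2\P(A)u_r(z-D)+e_r(D),\\
e_r(D)=e^{-r^3}+Cr^5\exp\Big\{-\frac{cD^2}{s_r^2\log r}\Big\}.
\end{gathered}
\end{equation}
By symmetry it suffices to treat the first form of $B$. Put
$r'=r+\lceil25\log r\rceil$. On $B$, either $\max_I(F_r-F_{r'})\ge D$
or the event $B'=\{\max_IF_{r'}\ge z-D\}$ occurs.
Lemma~\ref{spins}(c) bounds the probability of the former by the second
term of $e_r(D)$. Lemma~\ref{spins}(a), applied conditionally on the
layers $r+1,\dots,r'$, gives $\P(A\cap B')\le\P(A)\P(B')+e^{-r^3}$.
Finally, $F_r-F_{r'}$ is symmetric and independent of $F_{r'}$.
Evaluating it at the first point of maximum of $F_{r'}$ gives
$\P(B')\le2u_r(z-D)$. This proves \eqref{pair}.

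Fix a sufficiently large constant $K\ge20$. By \eqref{A1}, if $r$ is
large, $n\ge\tau(r)$ and $z=x_n-\sqrt2\,r+y$ with $y\ge K\log r$, then
\begin{equation}\label{deep}
u_r(z-y/2)\le r^{-35},\qquad e_r(y/2)\le e^{-r^3}+r^{-50}e^{-\sqrt2y}.
\end{equation}

Define the exceedance rate
\[
w_r(z)=h_r^{-1}\,\P\big(\max_{[0,h_r]}F_r\ge z\big).
\]
It is non-increasing in $z$ and at most $h_r^{-1}$. We claim that for
large $r$, and all $n$ and $z$,
\begin{equation}\label{up}
w_r(z)\le(1+Cr^{-2})\,\E w_{r+1}\big(z-Y_{r+1}(0)-r^{-2}\big)+e^{-r^2}.
\end{equation}
If $u_r(z-D)\le r^{-2}$, we also claim that
\begin{equation}\label{low}
\E w_{r+1}\big(z-Y_{r+1}(0)\big)\le(1+Cr^{-2})\,w_r(z)+Ce_r(D)/h_r .
\end{equation}

To prove \eqref{up}, put $Y^*=\max_{[0,h_{r+1}]}Y_{r+1}$. By
Lemma~\ref{spins}(b), $w_r(z)\le\E w_{r+1}(z-Y^*)$. If
$r^{10}\le\ell$, then Lemma~\ref{spins}(d) gives
\[
\P(Y^*-Y_{r+1}(0)\ge r^{-2})\le Ce^{-cr^3},
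\]
and \eqref{up} follows. If $r^{10}>\ell$, bound $Y^*$ by replacing each
spin with its own maximum over $[0,h_{r+1}]$. These maxima are
independent signs, each positive with probability between $1/2$ and
$(1+r^{-20})/2$. Their joint law has density at most
$(1+r^{-20})^{C\ell}\le1+Cr^{-2}$ with respect to the uniform law.
Again \eqref{up} follows.

To prove \eqref{low}, place in $[0,h_r]$ three intervals of length
$h'=(1-2r^{-2})h_r/3\le h_{r+1}$, separated by gaps of length
$r^{-2}h_r$. Let $\pi=\P(\max_{[0,h']}F_r\ge z)$. By Bonferroni's
inequality and \eqref{pair},
\[
h_rw_r(z)\ge3\pi-6\pi r^{-2}-3e_r(D).
\]
On the other hand,
\[
\pi/h'\ge h_{r+1}^{-1}\,\P\big(\max_{[0,h_{r+1}]}F_r\ge z\big)
\ge\E w_{r+1}(z-Y_{r+1}(0)).
\]
The first inequality is Lemma~\ref{spins}(b). For the second, evaluate
the independent stationary process $Y_{r+1}$ at the first point of
maximum of $F_{r+1}$. This proves \eqref{low}.

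By Helly's theorem, any sequence $n\to\infty$ has a subsequence along
which
\[
f_r(y)=\lim_n e^{\sqrt2y-r}\,w_r(x_n-\sqrt2\,r+y)
\]
exists for all integers $r\ge1$ and all real $y$. We work along such a
subsequence until the end of Step~6. Clearly
\begin{equation}\label{triv}
0\le f_r(y)\le r^{20}e^{\sqrt2y}.
\end{equation}
The variable $Y_{r+1}(0)$ converges in law to a standard normal
variable $\zeta$. The functions $w_{r+1}$ are monotone and uniformly
bounded, so we may pass to the limit in \eqref{up} and \eqref{low}.
After an exponential tilt of $\zeta$, and using \eqref{deep}, we get for
large $r$
\begin{align}
f_r(y)&\le(1+Cr^{-2})\,\E f_{r+1}(y+\zeta-r^{-2})+e^{\sqrt2y-r^2},
&&y\in\R,\label{fup}\\
\E f_{r+1}(y+\zeta)&\le(1+Cr^{-2})f_r(y)+r^{-2}+e^{\sqrt2y-r^2},
&&y\ge K\log r.\label{flow}
\end{align}

\paragraph{Step 4: A polynomial bound.}
Inequalities \eqref{fup} and \eqref{flow} do not exclude exponential
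growth of $f_r(y)$ in $y$. To exclude it we must use all the layers. We
prove that there is a constant $C_1\ge1$ such that
\begin{equation}\label{poly}
f_r(y)\le r^{C_1}\qquad\text{for all large $r$ and all }y\le10r .
\end{equation}

Put $y_0=3K\log r+1$. By \eqref{triv} we may assume $y\ge y_0+2$. Fix
$r$ and $y$, and let $n$ be large in terms of $r$. Set
\[
\epsilon=1/r,\qquad\lambda=\sqrt2-\epsilon,\qquad z_0=x_n-\sqrt2\,r+y_0 .
\]
Choose a multiple $d$ of $2\ell^{-1/2}$ in $[y-y_0-2,\,y-y_0-1]$.
Choose $T_0=T_0(r)$ so large that \eqref{A2} holds with
$v=\sqrt2-\epsilon/8$, and that $|I_j|\le(1+\epsilon/8)\ell s_j^2$ for
$0\le j\le J$.

\emph{(a) The walks.} Under a probability $\Q$, let $A$ and $B'$ be
independent random walks started at $z_0+d$ and $z_0$. They make one
step for each urn of the layers $r+1,\dots,J$, in this order. A step
equals $\mp\ell^{-1/2}$ with probability proportional to
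$\exp(\pm\lambda\ell^{-1/2})$. By the choice of $d$, the walks cannot
cross without meeting. Let $B$ follow $B'$ until it meets $A$, and
follow $A$ afterwards. In the joint filtration, $B$ is a walk with the
same step law.

Write $A_j,B_j',B_j$ for the positions after layer $j$, where
$r\le j\le J$, and $k_j$ for the number of steps made by then. Put
$\Lambda_j(z)=e^{\lambda z}\cosh^{k_j}(\lambda\ell^{-1/2})$. This
factor undoes the tilt: for $\psi\ge0$,
\begin{equation}\label{tilt}
\E_\Q\big[\Lambda_{j+1}(A_{j+1})\psi(A_{j+1})\mid A_j=z\big]
=\Lambda_j(z)\,\E\psi(z-Y_{j+1}(0)),
\end{equation}
and likewise for $B$. Let $\vartheta$ be the first $j\ge r$ such that
$A$ and $B'$ have met by the end of layer $j$, and $\vartheta=J$ if
they never meet.

\emph{(b) Admissible positions.} Call $z$ \emph{$j$-admissible} if
\[
z\ge z_0-1-(\sqrt2-\epsilon/4)(S_j-S_r).
\]
Let $\mathcal A$ be the event that $B_j'$ is $j$-admissible for all
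$j$. The steps have mean at least $-\lambda/\ell$. By Hoeffding's
lemma,
\[
\exp\big\{\epsilon(z_0-B_j'-\lambda k_j/\ell)-\epsilon^2k_j/(2\ell)\big\}
\]
is a supermartingale. Since $s_i^2\le s_i$, we have
$(\lambda+\epsilon/2)k_j/\ell\le(\sqrt2-\epsilon/4)(S_j-S_r)$. The
maximal inequality now gives
\begin{equation}\label{QA}
\Q(\mathcal A)\ge1-e^{-\epsilon}\ge\epsilon/2 .
\end{equation}

There is $j_1=j_1(r)$ such that, for large $n$, all $r\le j<J$ and all
$j$-admissible $z$,
\begin{equation}\label{adm}
\E w_{j+1}(z-Y_{j+1}(0))\le(1+Cj^{-2})w_j(z)
+Cj^{-2}\big(1+\one_{j\le j_1}e^{-j-\sqrt2(z-x_n)}\big).
\end{equation}
To see this for $j>j_1$, recall that $S_r\to r$. So for large $n$ an
admissible $z$ satisfies $z\ge x_n-(\sqrt2-\epsilon/4)S_j$. Take
$D=\epsilon S_j/8\ge\epsilon js_j/8$. If $j_1(r)$ is large enough, then
$u_j(z-D)\le j^{-2}$ by \eqref{A2}, and $e_j(D)/h_j\le j^{-2}$. Thus
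\eqref{low} gives \eqref{adm}. For the finitely many $j\le j_1$,
\[
z-x_n+\sqrt2\,j\ge y_0-1+(j-r)/(4r)\ge K\log j,
\]
as one checks separately for $j\le r^3$ and $j>r^3$. Here \eqref{adm}
follows from \eqref{low} and \eqref{deep}.

By \eqref{A2}, a $J$-admissible $z$ is at least $\epsilon S_J/8$. The
field $F_J$ contains at most $\alpha(2eT_0)$ spins, so it tends to $0$
uniformly. Hence, for large $n$, we have $w_J(z)=0$ at all
$J$-admissible $z$. If the walks never meet, then $A_J>B_J'$. It
follows that
\begin{equation}\label{meet}
\Lambda_\vartheta(A_\vartheta)w_\vartheta(A_\vartheta)\le
\Lambda_\vartheta(B_\vartheta)w_\vartheta(B_\vartheta)
\qquad\text{on }\mathcal A.
\end{equation}

\emph{(c) Optional stopping.} Given the whole path of $B'$, the time
$\vartheta$ is a stopping time for $A$. Apply \eqref{up} and
\eqref{tilt} to the functions $w_j(\cdot+\sum_{i\ge j}i^{-2})$, which
lie between $w_j(\cdot+1)$ and $w_j$. This gives
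\[
e^{\lambda(z_0+d)}\big(w_r(z_0+d+1)-Ce^{-r^2}\big)\le
C\,\E_\Q\big[\Lambda_\vartheta(A_\vartheta)w_\vartheta(A_\vartheta)\mid B'\big].
\]

Next stop $B$ at $\vartheta$, or at the first $j$ for which $B_j$ is
not admissible if that comes earlier. On $\mathcal A$ this time equals
$\vartheta$. By \eqref{tilt}, for $j\le j_1$ and large $n$,
\[
\E_\Q\big[\Lambda_j(B_j)e^{-j-\sqrt2(B_j-x_n)}\big]
\le e^{\lambda z_0}e^{2r-j+k_j/\ell}\le2e^{\lambda z_0+r}.
\]
Hence \eqref{adm} gives
\[
\E_\Q\big[\one_{\mathcal A}\Lambda_\vartheta(B_\vartheta)w_\vartheta(B_\vartheta)\big]
\le Ce^{\lambda z_0}\big(w_r(z_0)+e^r\big)\le Ce^{\lambda z_0}r^{20}e^r .
\]
The constants $C$ here do not depend on $r$. Combining these bounds
with \eqref{QA} and \eqref{meet}, we obtain
\[
w_r(x_n-\sqrt2\,r+y)\le w_r(z_0+d+1)\le Cr^{21}e^{r-\lambda d}+Ce^{-r^2}.
\]
Since $\sqrt2y-\lambda d\le10+\sqrt2(y_0+2)$, this proves \eqref{poly}.

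\paragraph{Step 5: The shape of the tail.}
Put $\beta=1/(4C_1)$ and $r_{k+1}=\lceil r_k^{1+\beta}\rceil$, where
$r_0$ is a large integer. We show that there is $\kappa\in[0,\infty)$
such that, as $r=r_k\to\infty$,
\begin{equation}\label{shape}
f_r(y)=(\kappa+o(1))\,y_++O(\log r)
\quad\text{uniformly in }y\le\sqrt r\log r .
\end{equation}

Write $r=r_k$, $\br=r_{k+1}$ and $a=a_k=K\log\br$. For $t=\br-r$ and
$y,z>0$, let
\[
p(y,z)=\sqrt{2/(\pi t)}\;e^{-(y^2+z^2)/(2t)}\sinh(yz/t)
\]
be the transition density of Brownian motion killed at $0$. Put $p=0$
for other $y,z$. Let $\omega=\sum_{r\le j<\br}j^{-2}$. For
$y\le\sqrt r\log r$,
\begin{align}
\int p(y-a,z-a)f_{\br}(z)\,dz&\le(1+C/r)f_r(y)+1,\label{L}\\
f_r(y)&\le(1+C/r)\int p(y-\omega+a,z+a)f_{\br}(z)\,dz+1.\label{U}
\end{align}
For \eqref{L}, iterate \eqref{flow} along a Brownian motion started
from $y$ at time $r$, and discard the paths which reach $a$. For
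\eqref{U}, iterate \eqref{fup} along
$\mathcal B_j+\sum_{j\le i<\br}i^{-2}$, where $\mathcal B$ is a
Brownian motion started from $y-\omega$ at time $r$. Stop at the first
integer time by which $\mathcal B$ has visited $(-\infty,-a]$. By
\eqref{triv}, the stopped paths contribute at most
$C\br^{20}e^{-\sqrt2a}=o(1)$. In both cases the additive errors sum to
$o(1)$.

Put $\psi_{\br}(z)=\sqrt{2/\pi}\,\br^{-3/2}e^{-z^2/(2\br)}$, so that
$\int_0^\infty z^2\psi_{\br}(z)\,dz=1$. Define
\[
m_k^\pm=\int_{z\le\sqrt{\br}\log\br}(z\pm a_k)_+\,\psi_{\br}(z)f_{\br}(z)\,dz .
\]
By \eqref{poly} and \eqref{triv}, the range $z>\sqrt{\br}\log\br$
contributes $o(1)$ to \eqref{U}. On the remaining range, for
$0\le y'\le2\sqrt r\log r$,
\[
p(y',z\pm a)=\big(1+O(r^{-\beta}\log^4r)\big)\,y'(z\pm a)_+\,\psi_{\br}(z).
\]
So, with $\epsilon_k=r_k^{-\beta/2}$, for large $k$ and
$y\le\sqrt{r_k}\log r_k$,
\begin{equation}\label{sand}
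(1-\epsilon_k)(y-a_k)_+m_k^--1\le f_{r_k}(y)\le
(1+\epsilon_k)(y+a_k)_+m_k^++2 .
\end{equation}

Insert the lower bound into the definition of $m_{k-1}^-$. As
$a_k=O(\log r_k)$, we get
$m_{k-1}^-\ge(1-2\epsilon_k)m_k^--\epsilon_k$. Since
$\sum\epsilon_k<\infty$, the sequence $m_k^-$ has a finite limit
$\kappa\ge0$.

Now put $d_k=m_k^+-m_k^-\ge0$. The upper bound in \eqref{sand} gives
\[
d_{k-1}\le2a_{k-1}\int_{-a_{k-1}}^{\sqrt{r_k}\log r_k}\psi_{r_k}f_{r_k}\,dy
\le r_k^{-1/3}(m_k^++1)\le r_k^{-1/3}(d_k+\kappa+2).
\]
By \eqref{poly}, $d_l\le r_{l+1}^{C_1}$. Iterating, for $l\ge k$,
\[
d_{k-1}\le(\kappa+2)\sum_{j\ge k}r_j^{-1/3}
+(r_k\cdots r_l)^{-1/3}\,r_{l+1}^{C_1}.
\]
As $l\to\infty$ we have
$\log(r_k\cdots r_l)\sim\beta^{-1}\log r_{l+1}=4C_1\log r_{l+1}$, so
the last term vanishes. Hence $d_k\to0$, and \eqref{sand} gives
\eqref{shape}.

\paragraph{Step 6: Poisson approximation.}
Let $I\subset[0,\infty)$ be a compact interval. For each $r$, let
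$H_{n,r}^\pm$ be processes on $I$ determined by the layers $j\le r$.
Suppose that they converge in the uniform metric, jointly with the
processes of Step~1, to continuous processes $H_r^\pm$. Suppose also
that $H_r^\pm\to H^\pm$ uniformly in probability. Let $P_{n,r}$ be the
conditional probability, given the layers $j\le r$, that
\[
F_0<x_n+H_{n,r}^+\quad\text{and}\quad-F_0<x_n+H_{n,r}^-\quad\text{on }I.
\]
By Skorokhod's representation we may assume, for each fixed $r$, that
the convergence in $n$ is almost sure. We claim that, as
$r=r_k\to\infty$,
\begin{equation}\label{pois}
\limsup_n\Big|P_{n,r}-\exp\Big\{-\kappa\int_Ie^{-\sqrt2H^+}dZ
-\kappa\int_Ie^{-\sqrt2H^-}dZ'\Big\}\Big|\to0
\end{equation}
in probability. The same proof applies when only the first boundary is
imposed.

Fix a small $a\ne0$. Consider the cells $[t_m,t_m+h_r]$, where
$t_m=mh_r$. If $a<0$ take the cells which meet $I$, and if $a>0$ take
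those contained in $I$. Put
\[
y_m^\pm=\sqrt2\,r\mp X_r(t_m)+H_r^\pm(t_m)+a,
\]
and regard these numbers as fixed. Let $A_m^\pm$ be the event that an
independent copy of $\pm F_r$ reaches $x_n-\sqrt2\,r+y_m^\pm$ on cell
$m$. By Lemma~\ref{gauss}(a), with probability tending to one as
$r\to\infty$, the following holds for all large $n$. The probability
that no $A_m^\pm$ occurs is a lower bound for $P_{n,r}$ if $a<0$, and
an upper bound if $a>0$. So it suffices to find its limit and then let
$a\to0$.

As $n\to\infty$,
\[
\P(A_m^+)\to\pi_m^+=h_r\,\cE_r(t_m)\,e^{-\sqrt2(H_r^+(t_m)+a)}f_r(y_m^+).
\]
Under the law tilted by $\cE_r(t)$, the variable $\Delta_r(t)$ is
centred normal with variance $r$. Restrict to the event
$\sup|H_r^+|+|a|\le\log r$, whose probability tends to one. A first
moment bound using \eqref{poly} and \eqref{triv} then shows that the
cells with $y_m^+>\sqrt r\log r$ contribute $o(1)$ in probability to
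$\sum\pi_m^+$. The same is true when $f_r(y_m^+)$ is replaced by
$y_m^+$. By \eqref{shape} and Lemma~\ref{gauss}(a),(c), the cells with
$y_m^+<K\log r$ also contribute $o(1)$, and
\begin{equation}\label{mean}
\sum_m\pi_m^+\to\kappa e^{-\sqrt2a}\int_Ie^{-\sqrt2H^+}dZ
\quad\text{in probability.}
\end{equation}
The same holds for the other sign, with $H^-$ and $Z'$.

We may thus keep only the events with
$K\log r\le y_m^\pm\le\sqrt r\log r$. Since
$y_m^++y_m^-=2\sqrt2\,r+O(\log r)$, at most one sign is kept for each
cell, and we drop the sign from the notation. Shorten each cell by
$r^{-2}h_r$. By Lemma~\ref{spins}(b), this removes at most a fraction
$r^{-2}$ of the probability of each event. Call the resulting events
$A_m$.

Write $l\prec m$ if $l<m$ and the two cells are at distance less than
$r^3e^{-r}$. Each cell belongs to at most $Cr^{23}$ such pairs. Put
$C_m=\bigcap_{l<m}A_l^c$. By Lemma~\ref{spins}(a),
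\[
|\P(A_m\cap C_m)-\P(A_m)\P(C_m)|\le e^{-r^3}+
\sum_{l\prec m}\big(\P(A_l\cap A_m)+\P(A_l)\P(A_m)\big).
\]
Sum over $m$ and use \eqref{pair} and \eqref{deep}. This gives
\begin{multline*}
\Big|\P\Big(\bigcap_mA_m^c\Big)-\prod_m\big(1-\P(A_m)\big)\Big|\\
\le Cr^{-12}\sum_m\P(A_m)+Cr^{-7}\sum_mh_re^{r-\sqrt2y_m}+e^{-r^2}.
\end{multline*}
After $n\to\infty$, the right-hand side tends to $0$ in probability by
\eqref{mean} and Lemma~\ref{gauss}(a),(c). Also $\P(A_m)\le r^{-35}$ by
\eqref{deep}. Together with \eqref{mean}, this proves \eqref{pois}.

Take $I=[0,1]$ and a constant upper boundary $x$. Then
\[
\P\big(\max_{[0,1]}F_0<x_n+x\big)\to\E\exp\{-\kappa e^{-\sqrt2x}Z[0,1]\}.
\]
The limit is continuous in $x$, and $x_n$ is a median. Therefore
$\E e^{-\kappa Z[0,1]}=1/2$. So $\kappa>0$, and by
Lemma~\ref{gauss}(d) the measures $Z$ and $Z'$ a.s.\ charge every
interval. The equation also determines $\kappa$ uniquely. Hence the
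limits that we obtain do not depend on the subsequence, and they hold
as $n\to\infty$.

\paragraph{Step 7: Starting from empty urns.}
Define
\[
2b_n=x_n+2^{-1/2}\log\kappa .
\]
Apply \eqref{pois} with $I=[\delta,T]$ and
$H_{n,r}^\pm=2^{-1/2}\log\kappa+2g_\pm\mp V_{n,r}$. Let $\Psi_n$ be a
bounded Lipschitz function of the Poissonised vector in (i), and let
$\Psi$ be the same function of its limit. By Step~1, both $V_n$ and
$\Psi_n$ are approximated by functions of the layers $j\le r$,
uniformly in $n$. Using \eqref{ZV}, we get
\begin{multline}\label{final}
\E\big[\Psi_n;\ \pm\Xi_n/2\le b_n+g_\pm\text{ on $[\delta,T]$ for both signs}\big]\\
\to\E\Big[\Psi\exp\Big\{-\sum_\pm\int_\delta^Te^{-\gamma g_\pm}dZ_\pm\Big\}\Big].
\end{multline}

We now remove $\delta$. For $j\ge0$,
\[
\Xi_n-F_j=\ell^{-1/2}\Big(\sum_{2q_i<e^j}\eta_i^\circ
-2\sum_{2q_i\ge e^j}\chi_i^\circ\Big).
\]
Apply \eqref{max} with $t_1=e^{-j}$, taking $t_0=0$ for the first sum
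and $t_0=e^{-j-1}$ for the second. By \eqref{layers},
\[
\E\sup_{[e^{-j-1},e^{-j}]}(\Xi_n-F_j)^2\le Cs_j^2 .
\]
Use \eqref{A2} with $v=1$, and recall that $S_j\ge js_j$. For
$j_0(1)\le j\le J$ we obtain
\[
\P\Big(\sup_{[e^{-j-1},e^{-j}]}|\Xi_n|\ge x_n-S_j/2\Big)\le2e^{-cj}+Cj^{-2}.
\]
On $[0,e^{-J-1}]$ the expected number of balls is at most $T_0$. So
$\Xi_n\to0$ uniformly there, in probability, whereas $x_n\to\infty$.
Summing over $j\ge k$, we find for large $k$ that
\[
\limsup_n\P\Big(\sup_{[0,e^{-k}]}|\Xi_n|\ge x_n-k/3\Big)\le C/k .
\]
Compare this with \eqref{final} on $[\delta,e^{-k}]$, with $\Psi=1$ and
$g_\pm=0$, and let $\delta\to0$. It follows that
$\P(Z_\pm(0,e^{-k}]=\infty)\le C/k$. Hence $Z_\pm(0,T]<\infty$ a.s. The
same bound shows that \eqref{final} holds with $\delta=0$. Adding
constants to $g_\pm$, we obtain the Poissonised version of (ii).

For (iii), note that $(\upsilon_r(et))_{r,t}$ has the same law as
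$(\upsilon_{r+1}(t))_{r,t}$. By \eqref{Zpm} and Lemma~\ref{gauss}(c),
$Z_+(0,e]$ therefore has the law of $e^2Z_+(0,1]$. The maximum of
$U(s)-\E U(s)$ over $[0,en]$ is described by (ii) in two ways: with
parameter $n$ and $T=e$, or with parameter $en$ and $T=1$. Comparing
the two gives
\[
b_{en}\sqrt{\ell(en)}-b_n\sqrt{\ell(n)}\sim(2/\gamma)\sqrt{\ell(n)}
=\sqrt{\ell(n)/2}.
\]
Since $b_n$ is locally bounded in $n$, summation along geometric
progressions proves (iii).

\paragraph{Step 8: Return to discrete time.}
Let $\Gamma_m$ be the arrival time of the $m$th ball, in the original
time units. Then $R_m=R(\Gamma_m)$, $U_m=U(\Gamma_m)$ and
$M_m=(m/\Gamma_m)M(\Gamma_m)$. Also $\Gamma_m=m+O(m^{2/3})$ a.s.

For each of the three statistics, the mean after $m$ balls and the
Poissonised mean at time $m$ differ by $O(1)$. This follows from
\[
0\le e^{-mx}-(1-x)^m\le mx^2e^{-mx},\qquad0\le x\le1/2.
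\]
By \eqref{sum}, the Poissonised means have derivatives $O(\ell(s)/s)$.
So the mean after $m$ balls differs from the Poissonised mean at any
$s\in[\Gamma_m,\Gamma_{m+1}]$ by an a.s.\ bounded amount. This is
negligible on the scale $\sqrt{\ell(n)}$. The factor $m/\Gamma_m$ is
negligible too, since the supremum of $M(s)/\ell(n)$ over
$[\delta n/2,2Tn]$ is bounded in probability.

The discrete processes are therefore, up to $o(1)$, time changes of the
Poissonised ones, and the time changes tend to the identity locally
uniformly. This transfers the convergence of the first two components
in (i). It also transfers (ii), because $g_\pm$ are continuous and
$Z_\pm$ a.s.\ have no atom at $T$.

Finally, for Lipschitz $\phi$ supported in $[\delta,T]$,
\begin{multline*}
\int\phi(t)\big(U(nt)-U_{[nt]}\big)\,dt\\
=\frac1n\sum_mU_m\,\phi(m/n)(\Gamma_{m+1}-\Gamma_m-1)
+O\big(n^{-1/3}R_{[2Tn]}\big)\quad\text{a.s.}
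\end{multline*}
The sequence $(U_m)$ is independent of $(\Gamma_m)$, and $U_m\le R_m$.
Moreover $\E R_{[2Tn]}=O(n^{1/4})$, since $\alpha$ is slowly varying.
So both terms tend to $0$ in probability. Theorem~\ref{Th1} is proved.
\qed

\begin{proof}[Proof of Corollary~\ref{Cor}]
The first statement is (ii) with $T=1$ and $g_\pm=0$. Put
$Q_n=\int_1^n\sqrt{\ell(x)}\,x^{-1}dx$. By \eqref{Pi},
\[
\alpha(n)\sim\int_1^n\ell(x)\,x^{-1}dx\le Q_n\sqrt{\ell(n)}.
\]
Slow variation gives $\sqrt{\ell(n)}=o(Q_n)$. Hence
$\alpha(n)=o(Q_n^2)$, and the second statement follows from (iii).

As $Z_+$ has no fixed atoms, (ii) extends to step functions $g_+$ by
approximation from above and below. So the maxima over $[0,t]$ and
$[t,1]$ converge jointly. Given $N$, their limits are independent
Gumbel variables of scale $1/\gamma$, shifted by
$\gamma^{-1}\log Z_+(0,t]$ and $\gamma^{-1}\log Z_+(t,1]$. The first is
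the larger with conditional probability $Z_+(0,t]/Z_+(0,1]$.
\end{proof}

\section*{Appendix}

We prove Lemma~\ref{gauss}. For $s,t\in[0,1]$,
\[
\big|\E X_r(s)X_r(t)+\log(e^{-r}\vee|s-t|)\big|\le C,\qquad
\E(X_r(s)-X_r(t))^2\le2e^r|s-t| .
\]
For Gaussian fields with these two properties,
\cite[Th.~1.1]{Acosta} states that, for all large $r$ and all $x\ge0$,
\begin{equation}\label{acosta}
\P\Big(\Big|\max_{[0,1]}X_r-\sqrt2\,r+\frac3{2\sqrt2}\log r\Big|\ge x\Big)
\le Ce^{-cx}.
\end{equation}

(a) By the increment bound, Dudley's entropy bound and Gaussian
concentration, the oscillation of $X_r$ on a given interval of length
$2h_r$ exceeds $1/r$ with probability at most $C\exp(-cr^{18})$. Take a
union bound over $C/h_r$ such intervals.

(b) Put $k=\lceil62\log r\rceil$. Choose $[r^{60}]$ intervals of length
$e^{-k}$ in $[0,1]$, at mutual distances at least $e^{-k}\ge r^{-63}$.
On each of them, $X_r-X_k$ is a rescaled copy of $X_{r-k}$ on $[0,1]$.
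By \eqref{acosta}, its maximum there exceeds $\sqrt2\,r-C\log r$ with
probability at least $1-r^{-61}$. By \eqref{acosta} and symmetry,
$\P(\min_{[0,1]}X_k\ge-2k)\to1$. In each interval, take a subinterval
of length $h_r$ containing the point of maximum, and use (a).

(c) We use the usual truncation of the derivative martingale, as in
\cite{DRSV}, with a logarithmic barrier. Apply L\'evy's maximal
inequality to the $C(I)$-valued process $(X_r)$, and then
\eqref{acosta}. For large $j$ this gives
\[
\P\Big(\sup_{r\le j}\max_I|X_r|\ge\sqrt2\,j+x\Big)\le Ce^{-cx}.
\]
Put $\beta_A(r)=A+K_1\log(2+r)$, where $K_1$ is a large constant. Let
$\Omega_A$ be the event that $\Delta_r(t)>-\beta_A(r)$ for all $r\ge0$
and $t\in I$. By the Borel--Cantelli lemma, $\P(\Omega_A)\to1$ as
$A\to\infty$.

Let $\tau_t$ be the first $r$ with $\Delta_r(t)=-\beta_A(r)$, and put
\[
Z_r^A(dt)=\big(\Delta_r(t)+\beta_A(r)\big)\,\one_{\tau_t>r}\,\cE_r(t)\,dt .
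\]
Under the law $\Q_t$ with density process $\cE_r(t)$, the process
$r\mapsto\Delta_r(t)$ is a standard Brownian motion. Hence
$\Q_t(\tau_t>r)\le\beta_A(r)/\sqrt r$. The process
$\Delta_r(t)+\beta_A(r)$, stopped at $\tau_t$, is a non-negative
$\Q_t$-submartingale. Its mean is at most
\[
\beta_A(0)+\int_0^\infty\beta_A'(r)\,\beta_A(r)\,r^{-1/2}\,dr<\infty .
\]
So the integral of a non-negative continuous function against $Z_r^A$
is an $L^1$-bounded submartingale, and $Z_r^A$ converges weakly on $I$
a.s. Moreover,
\[
\E\int_I\one_{\tau_t>r}\,\cE_r(t)\,dt\le|I|\,\beta_A(r)/\sqrt r .
\]
On $\Omega_A$ all the indicators equal $1$. Letting $A\to\infty$ proves
all the statements in (c).

(d) Fix $s$. Since $\int_I\cE_r\,dt\to0$, we have $Z=\cE_sZ^{(s)}$,
where $Z^{(s)}$ is the analogous limit constructed from
$(X_r-X_s)_{r\ge s}$. The function $\cE_s$ is positive and continuous.
So $\{Z(I)>0\}$ is a tail event for the independent increments of
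$(X_r)$, and its probability is $0$ or $1$. If it is $0$ for one
non-degenerate interval, then $Z=0$ a.s.\ by stationarity. \qed

\end{document}
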